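# Total variation calibration of a smoothed Kendall's correlation matrix under unknown heterogeneity, with application to testing independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a $p\times n$ data matrix with independent entries, in which any two entries of a row are equally likely to appear in either order. The $np$ distributions are otherwise arbitrary and unknown. From the one observed sample we build a fixed number of random copies of Kendall's correlation matrix, and we add independent Gaussian noise of relative size $\tau$ to the original and to each copy. We prove that, up to changes of sign of the variables, the resulting matrices are exchangeable within a total variation error of $p/(n\tau^6)$ times a power of $\log n$.

Hence every Monte Carlo test of independence based on their eigenvalues, graphical tests included, has asymptotically exact level. This holds with $\tau\to0$ whenever $n/p$ grows faster than a fixed power of $\log n$. For our construction this range is optimal up to the logarithmic factor. When $p\to\infty$ and $p=O(n)$, a second construction, based on an incomplete Kendall's matrix, calibrates smooth linear spectral statistics after a vanishing randomization.

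## 1. Introduction

The eigenvalues of a correlation matrix are a standard tool for finding dependence among many variables. The uniform distribution on the eigenvalues of a symmetric matrix $\mathbb A$ is its empirical spectral distribution (ESD), and $\operatorname{Tr}f(\mathbb A)$ is a linear spectral statistic (LSS). For heavy-tailed or ordinal data, these are often computed from Kendall's correlation matrix.

Let $X=(X_{ki})$ be a $p\times n$ data matrix. For a pair $e=\{i,j\}$ with $i<j$, put $S_{ke}=\operatorname{Sign}(X_{ki}-X_{kj})$. Kendall's matrix $\mathbb T$ has entries
$$T_{kl}=\binom n2^{-1}\sum_e S_{ke}S_{le}.$$
We write $D(\mathbb T)$ for its diagonal part.

For i.i.d. continuous observations with independent components, the law of $\mathbb T$ does not depend on the marginals. When $p$ is proportional to $n$, its ESD, its LSS and its largest eigenvalue are treated in [1], [14] and [2], respectively. Dörnemann, Fleermann and Heiny [10] allow ties.

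Shevade and Bhattacharjee [20] dropped the assumption of identical distributions. For $p/n\to0$ they studied the limit of the ESD of $\sqrt{n/p}\,(\mathbb T-D(\mathbb T))$ under independence, a balance condition on pairwise comparisons, and convergence conditions on certain traces. The limit depends on the unknown distributions, and the dependence matters. In their simulations, a test derived from the i.i.d. theory rejects a true null hypothesis 56% to 77% of the time.

They propose a graphical test against a simulated reference matrix. The simulation needs the unknown distributions, so they suggest estimating these after clustering the entries. They leave the justification, and the construction of a rigorous test, as open problems. Their clustering also requires many entries to share a distribution.

We show that the distributions need not be estimated. Under only the independence and balance assumptions of [20], we construct reference matrices from the data. After a small Gaussian perturbation, the observed matrix and the references are exchangeable in total variation, modulo changes of sign of the variables (Theorem 1). The error tends to zero when $n/p$ grows faster than a fixed power of $\log n$.

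The result therefore covers the joint law of all $p$ eigenvalues of the perturbed matrices, at every scale, even when the spectrum has no limit. Total variation is also the right notion for a graphical test, since the statistic used by a person looking at a plot cannot be specified in advance. Theorem 2 shows that the range of dimensions is optimal for our construction, up to logarithms. Theorem 3 treats smooth LSS in the proportional regime by a different construction.

The closest resampling results concern sample covariance matrices. The bootstraps of [9, 15] treat i.i.d. observations, and that of [23] treats extreme eigenvalues for observations with a common covariance matrix. Hong, Sheng and Dobriban [12] allow entrywise heterogeneity and flip the signs of the entries. Their level guarantee requires symmetric noise, and without symmetry they obtain consistency of a rank estimate. We assume neither symmetry nor a known centre.

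Total variation approximations of Wishart matrices by Gaussian matrices require $p^3\ll n$ [5], so our result cannot be obtained through a Gaussian limit. We know of no earlier valid calibration of Kendall's spectrum under the heterogeneity considered here.

Several ingredients have precedents. Our multipliers are a row-by-row version of the multiplier bootstrap for U-statistics [7]. Approximate exchangeability as a route to valid tests is due to Barber and Janson [3], and the visual line-up to Buja et al. [6]. The proof of Theorem 1 uses expansions under local dependence in the manner of [19, 22], cumulant counting as in [13], and a two-replica computation like those for spiked matrices [18]. What is new is an expansion around the law of Kendall's matrix itself, controlled in total variation up to order $\log n$, together with a recursion that removes the effect of the unmatched odd moments.

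Section 2 states the theorems, Section 3 gives the tests, and Section 4 contains the proofs.

## 2. Exchangeability of Kendall's matrix and its copies

Throughout, $n\ge3$ and $p\ge2$. The first two assumptions of [20] are the only conditions we place on the null model.

**Assumption 1.** The variables $X_{ki}$ are independent.

**Assumption 2.** $\mathbb P(X_{ki}>X_{kj})=\mathbb P(X_{ki}<X_{kj})$ for all $k,i,j$.

**Remark 1.** The entries may be discrete, asymmetric or degenerate, and their laws may all differ and may depend on $n$. Some condition like Assumption 2 is unavoidable. Assumption 1 alone allows every deterministic matrix, so no test valid under it can have power exceeding its level.

For an array $U=(U_{ke})$, let $\mathbb T(U)$ be the $p\times p$ matrix with zero diagonal and off-diagonal entries $\binom n2^{-1}\sum_eU_{ke}U_{le}$. Thus $\mathbb T(S)=\mathbb T-D(\mathbb T)$.

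Let $\varepsilon^b_{ki}$, $b\ge1$, be independent uniform signs. Let $G^b$, $b\ge0$, be independent symmetric matrices with zero diagonal and independent $N(0,1)$ entries above it. The signs, the matrices $G^b$ and the data are mutually independent. Define
$$U^0_{ke}=S_{ke},\qquad U^b_{ke}=(\varepsilon^b_{ki}+\varepsilon^b_{kj})S_{ke}\quad(b\ge1),\qquad Z^b=\sqrt n\,\mathbb T(U^b)+\tau G^b .$$
The matrix $Z^0$ is the smoothed Kendall's matrix, and $Z^1,Z^2,\dots$ are its copies. The copies are exchangeable among themselves.

A function of several matrices is *sign-invariant* if it is unchanged when any one argument $z$ is replaced by $\Sigma z\Sigma$, where $\Sigma$ is diagonal with entries $\pm1$. Functions of the eigenvalues and of the absolute values of the entries are sign-invariant.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose Assumptions 1 and 2 hold, $B\ge1$ and $0<\tau\le1$. For a measurable $\Psi$ with $|\Psi|\le1$, put*
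$$\delta(\Psi)=\big|\mathbb E\Psi(Z^0,Z^1,\dots,Z^B)-\mathbb E\Psi(Z^{B+1},Z^1,\dots,Z^B)\big|.$$

*(a) If $\Psi$ is sign-invariant, then $\displaystyle\delta(\Psi)\le(2B\log n)^{C_0}\frac{p}{n\tau^6}$.*

*(b) For every $\Psi$, $\displaystyle\delta(\Psi)\le(2B\log n)^{C_0}\frac{p}{\sqrt n\,\tau^3}$.*

For fixed $B$, the bound in (a) tends to zero for some $\tau\to0$ whenever $p(\log n)^{C_0}/n\to0$. If $p\le n^{1-\eta}$, one can take $\tau=n^{-\eta/7}$.

**Remark 2.** By Weyl's inequality, each eigenvalue of $Z^0/\sqrt p$ is within $O_{\mathbb P}(\tau)$ of the corresponding eigenvalue of $\sqrt{n/p}\,(\mathbb T-D(\mathbb T))$. The perturbation cannot simply be omitted. For continuous data with $\binom n2$ odd, $\binom n2T_{kl}$ is odd, whereas the corresponding number for a copy is a multiple of four.

**Remark 3.** The proof uses only that the rows are built from independent entries and that $S_{ke}$ is a function of $(X_{ki},X_{kj})$ with mean zero and $|S_{ke}|\le1$. It therefore applies to other kernels. For example, $S_{ke}=X_{ki}-X_{kj}$ gives twice the sample covariance matrix of $[0,1]$-valued entries whose means are constant along rows.

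### 2.1. Sharpness

**Theorem 2.** *Let $B=1$. For every $c>0$ there is $c'>0$ such that the following hold for all $\tau\in[0,1]$.*

*(a) If Assumptions 1 and 2 hold, the entries are continuous and $p\ge cn$, then $\delta(\Psi)\ge c'$ for some sign-invariant $\Psi$ with $|\Psi|\le1$.*

*(b) If the entries are i.i.d. Bernoulli$(1/4)$ and $p\ge c\sqrt n$, then $\delta(\Psi)\ge c'$ for some $\Psi$ with $|\Psi|\le1$.*

Up to logarithmic factors, the critical dimension of the construction is thus $\sqrt n$ for arbitrary statistics and $n$ for sign-invariant ones.

### 2.2. The proportional regime

The obstruction in Theorem 2(a) is that the multipliers double the variance of each comparison. For LSS, it can be removed by randomizing the observed matrix as well. The device resembles balanced half-sampling [16].

Let $J=2^\nu$. Give the entries independent uniform labels $c_{ki}\in\mathbb Z_2^\nu$, independent of the data. For $b\in\mathbb Z_2^\nu$ put
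$$\tilde U^b_{ke}=J\,\mathbf 1(c_{ki}=c_{kj})\,(-1)^{b\cdot c_{ki}}S_{ke},\qquad \mathbb A^b=\sqrt{n/p}\;\mathbb T(\tilde U^b).$$

The matrix $\mathbb A^0$ is an incomplete Kendall's matrix. Its conditional mean given $X$ is $\sqrt{n/p}\,\mathbb T(S)$. The indicators for distinct pairs are pairwise independent, so
$$\mathbb E\operatorname{Tr}\big(\mathbb A^0-\sqrt{n/p}\,\mathbb T(S)\big)^2\le 3J^2p/n .$$
For fixed $J$ the two matrices therefore have asymptotically the same ESD.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $p\le Kn$, $f\in C_c^\infty(\mathbb R)$ is real and $0<\tau\le1$. Let $L_b=\operatorname{Tr}f(\mathbb A^b)+\tau N_b$, where the $N_b$ are independent $N(0,1)$ variables, independent of everything else. Let $\mathrm{rk}$ be the rank of $L_0$ among the $J$ values $L_b$, counted from the largest. Then*
$$\max_{1\le r\le J}\big|\mathbb P(\mathrm{rk}\le r)-r/J\big|\le C(f,J,K)\,\tau^{-3}p^{-1/2}.$$

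## 3. Test of independence

The null hypothesis consists of all arrays satisfying Assumptions 1 and 2. Let $\psi(z;z^1,\dots,z^B)$ be any real measurable score that is sign-invariant and symmetric in its last $B$ arguments.

**Testing procedure.**

1. Compute $Z^0,\dots,Z^B$.
2. Compute $\psi_b=\psi\big(Z^b;(Z^{b'})_{b'\ne b}\big)$ for each $b$.
3. Find the rank $\mathrm{rk}$ of $\psi_0$, counted from the largest, breaking ties at random.
4. Reject if $\mathrm{rk}\le r$.

**Corollary 1.** *Under Assumptions 1 and 2, for $0<\tau\le1$, every such $\psi$ and $1\le r\le B+1$,*
$$\Big|\mathbb P(\mathrm{rk}\le r)-\frac r{B+1}\Big|\le(2B\log n)^{C_0}\frac p{n\tau^6}.$$

*Proof.* Apply Theorem 1(a) to the conditional probability of rejection given the matrices. For an exchangeable family the rank is uniform. ∎

Possible scores include the largest eigenvalue, any LSS, the largest absolute entry and the largest sparse eigenvalue. Another is the Kolmogorov distance between one ESD and the average of the others, which gives a valid version of the test in [20].

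**Graphical procedure.** Show plots of the $B+1$ spectra in random order, and ask a viewer who has not seen the data to choose one. By the same argument, under the null hypothesis the observed spectrum is chosen with probability $1/(B+1)$, up to the same error, whatever rule the viewer follows.

**Power.** The copies do not retain the dependence in the data, as the next result shows. It allows arbitrary dependence within each column.

**Proposition 1.** *Suppose the columns of $X$ are independent, $p\le n$, $0<\tau\le1$ and $\|\mathbb E\,\mathbb T(S)\|_{\rm op}\ge K\sqrt{p/n}$ with $K\ge1$. Then, for an absolute constant $C$,*
$$\mathbb P\Big(\|Z^0\|_{\rm op}>\max_{1\le b\le B}\|Z^b\|_{\rm op}\Big)\ge1-CB/K .$$

The rate $\sqrt{p/n}$ is the order of the detection threshold for one spike in i.i.d. Gaussian data [17].

**Limitations.** Theorem 1 leaves a logarithmic gap below $p=o(n)$, and we have not optimized $C_0$. The perturbation is small compared with the width of the spectrum, but it need not be small compared with the fluctuations of a single eigenvalue. The tests must therefore be applied to the $Z^b$ as defined. In the proportional regime we treat only smooth LSS.

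## 4. Technical details

### 4.1. Proof of Theorem 1

Put $M=\lceil9\log n\rceil$. The letter $C$ denotes an absolute constant, and $A$ denotes a quantity of the form $(BM)^C$. Both may change finitely many times. Let
$$\lambda=A_*(p/n)^{1/6}/\tau,$$
where $A_*$ has the same form and is chosen last, sufficiently large.

It suffices to prove $\delta(\Psi)\le C\lambda^6$ in (a) and $\delta(\Psi)\le C\sqrt p\,\lambda^3$ in (b). We may therefore assume $\lambda\le1/4$. In particular $p,B,M\le n$ and $\tau^{-1}\le n^{1/6}$.

#### 4.1.1. Local families and smoothing

Call a family $(U^b_{ke})_{0\le b\le B}$ *local* if there are independent random elements $\xi_{ki}$ such that each $U^b_{ke}$, $e=\{i,j\}$, is a function of $(\xi_{ki},\xi_{kj})$, has mean zero and is bounded by $4$. By column $i$ we mean $(\xi_{ki})_k$.

Index coordinates by $\alpha=(b,k,l)$ with $k<l$, and set
$$V_e=(U^b_{ke}U^b_{le})_\alpha,\qquad W=c_n\sum_eV_e,\qquad c_n=\sqrt n\binom n2^{-1}\le3n^{-3/2},\qquad \mathcal K(\theta)=\log\mathbb Ee^{\langle\theta,W\rangle}.$$
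The vector $W$ lists the entries of the matrices $\sqrt n\,\mathbb T(U^b)$ above the diagonal. Put $F(x)=\mathbb E\Psi(x+\tau G)$, where $G$ is a standard Gaussian vector.

Let $m=m(\Gamma)$ be the order of a multi-index $\Gamma$. For a power series $P=\sum_\Gamma P[\Gamma]\theta^\Gamma$, write $[P]_d$, $[P]_{\le d}$ and $[P]_{<d}$ for its parts of the indicated degrees. Define
$$\|P\|_\tau^2=\sum_\Gamma P[\Gamma]^2\,\Gamma!\,\tau^{-2m(\Gamma)} .$$
Tensors carry the Euclidean norm.

**Lemma 1.** *For every polynomial $P$, we have $|P(\nabla)F|\le\|P\|_\tau$. If $P$ is homogeneous of degree $d$, then $g=\partial_\alpha P(\nabla)F$ satisfies*
$$\|\nabla^rg(x)\|\le a\sqrt{r!}\,(2/\tau)^r\qquad\text{for all }x\text{ and }r\ge0,\tag{1}$$
*with $a=2^{(d+1)/2}\|P\|_\tau/\tau$.*

*Proof.* We have $\partial^\Gamma F(x)=\tau^{-m}\mathbb E[\Psi(x+\tau G)\mathrm{He}_\Gamma(G)]$, where the Hermite polynomials $\mathrm{He}_\Gamma$ are orthogonal with squared norms $\Gamma!$. Bessel's inequality gives
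$$\sum_\Gamma\tau^{2m}(\partial^\Gamma F)^2/\Gamma!\le1 .$$
This proves the first claim, and also $\|\nabla^mF\|\le\sqrt{m!}\,\tau^{-m}$.

The symmetric tensor representing $P$ has norm $\tau^d\|P\|_\tau/\sqrt{d!}$. Hence
$$\|\nabla^rg\|\le\|P\|_\tau\,\tau^{-r-1}\sqrt{(r+d+1)!/d!}.$$
Finally, $(r+d+1)!/d!\le2^{d+1}4^rr!$. ∎

#### 4.1.2. A cumulant expansion to logarithmic order

For a bounded random variable $Y$, put $\mathcal K^Y(\theta)=\mathbb E[Ye^{\langle\theta,W\rangle}]/\mathbb Ee^{\langle\theta,W\rangle}$.

**Lemma 2.** *Consider a local family. Let $Y$ be a function of two columns with $|Y|\le1$, and let $g$ satisfy (1). For $0\le N\le M$,*
$$\big|\mathbb E\,Yg(W)-\mathbb E\,[\mathcal K^Y]_{<N}(\nabla)g(W)\big|\le a\lambda^N .$$

*Proof.* The case $N=0$ is immediate, so let $N\ge1$.

*Step 1: two replicas.* Let $I$ be a set of at most $2M$ columns, and put $\Delta=c_n\sum_{e\cap I\ne\emptyset}V_e$. Then $W-\Delta$ does not depend on the columns in $I$. A prime means that the columns in $I$ have been replaced by independent copies, with the other columns kept.

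We have
$$\langle V_e,V_f'\rangle=\frac12\sum_b\Big\{\Big(\sum_k\zeta^b_k\Big)^2-\sum_k(\zeta^b_k)^2\Big\},\qquad \zeta_k^b=U^b_{ke}(U^{b}_{kf})'.$$
If $e\cap f\subset I$, the $\zeta^b_k$ are bounded, centred and independent over $k$. Hoeffding's inequality then gives $\|\langle V_e,V_f'\rangle\|_{L^q}\le CBqp$ for $q\ge1$.

The sum defining $\langle\Delta,\Delta'\rangle$ contains at most $|I|^2n^2$ pairs $(e,f)$ of this kind. It contains at most $|I|^2n$ other pairs, each of which has $|\langle V_e,V'_f\rangle|\le CBp^2$. Since $p\le n$, there is $\beta=CBM^2$ such that
$$\|\langle V_e,V_e'\rangle\|_{L^{2M}}\le\beta p\quad(e\subset I),\qquad \|\langle\Delta,\Delta'\rangle\|_{L^{2q}}\le\beta qp/n\quad(q\ge1).\tag{2}$$

*Step 2: a recursion.* Call a random tensor of order $m<N$ *simple* if it has the form
$$\mathcal T=Y_1\,\mathcal C\otimes V_{e_1}\otimes\dots\otimes V_{e_s},$$
where:

- $\mathcal C$ is deterministic, of order $m-s$, with $\|\mathcal C\|\le(\beta p)^{(m-s)/2}$;
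- $|Y_1|\le1$;
- some set $I$ of at most $2m+2$ columns contains $e_1,\dots,e_s$ and determines $Y_1$.

By Hölder's inequality and (2),
$$\|\langle\mathcal T,\mathcal T'\rangle\|_{L^2}\le(\beta p)^m.\tag{3}$$
Since $\|\mathbb E\mathcal T\|^2=\mathbb E\langle\mathcal T,\mathcal T'\rangle$, the tensor $\mathbb E\mathcal T$ is simple too.

Let $\bar{\mathcal T}=\mathcal T-\mathbb E\mathcal T$ and $R=N-m$. Independence gives $\mathbb E\langle\bar{\mathcal T},\nabla^mg(W-\Delta)\rangle=0$. Taylor's formula at $W$ turns this into
$$\mathbb E\langle\mathcal T,\nabla^mg(W)\rangle=\langle\mathbb E\mathcal T,\mathbb E\nabla^mg(W)\rangle-\sum_{r=1}^{R-1}\frac{(-1)^r}{r!}\,\mathbb E\langle\bar{\mathcal T}\otimes\Delta^{\otimes r},\nabla^{m+r}g(W)\rangle-\rho(\mathcal T),\tag{4}$$
where
$$\rho(\mathcal T)=\frac{(-1)^R}{(R-1)!}\int_0^1(1-u)^{R-1}\,\mathbb E\langle\bar{\mathcal T}\otimes\Delta^{\otimes R},\nabla^Ng(W-u\Delta)\rangle\,du .$$

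The tensor $\bar{\mathcal T}\otimes\Delta^{\otimes r}$ is a linear combination of simple tensors of order $m+r$. Its coefficients have absolute sum at most $2(c_n|I|n)^r\le(12M/\sqrt n)^r$.

Start with $\mathcal T=Y$ and apply (4) to every simple tensor that appears. The order increases at each step, so the procedure ends. An integer $m$ has at most $2^m$ compositions. Therefore the tensors of order $m$ that appear have total absolute coefficient at most $(24M/\sqrt n)^m$. We obtain
$$\mathbb E\,Yg(W)=\mathbb E\,\Pi(\nabla)g(W)+\mathrm{Rem}(g).$$
Here $\Pi$ is a polynomial of degree less than $N$ that does not depend on $g$, and $\mathrm{Rem}(g)$ is the resulting combination of the terms $\rho(\mathcal T)$.

This identity holds for every smooth $g$, and $\mathrm{Rem}(g)$ involves only $\nabla^Ng$ on a bounded set. Taking $g(x)=e^{\langle\theta,x\rangle}$ gives $\mathcal K^Y(\theta)=\Pi(\theta)+O(|\theta|^N)$ as $\theta\to0$. Thus $\Pi=[\mathcal K^Y]_{<N}$.

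*Step 3: the remainder.* Now let $g$ satisfy (1), so that its Taylor series converges everywhere. Let $\mathcal T_1$ be $\mathcal T$ or $\mathbb E\mathcal T$. Expand $\nabla^Ng(W-u\Delta)$ about $W-\Delta$. Then take the expectation $\mathbb E_I$ over the columns in $I$, on which $W-\Delta$ does not depend. This gives
$$\big|\mathbb E\langle\mathcal T_1\otimes\Delta^{\otimes R},\nabla^Ng(W-u\Delta)\rangle\big|\le\sum_{q\ge0}\frac{a\sqrt{(N+q)!}}{q!}\Big(\frac2\tau\Big)^{N+q}\mathbb E\big\|\mathbb E_I[\mathcal T_1\otimes\Delta^{\otimes(R+q)}]\big\| .$$

By (2) and (3),
$$\mathbb E\big\|\mathbb E_I[\mathcal T_1\otimes\Delta^{\otimes(R+q)}]\big\|^2=\mathbb E\big[\langle\mathcal T_1,\mathcal T_1'\rangle\langle\Delta,\Delta'\rangle^{R+q}\big]\le(\beta p)^m\Big(\frac{\beta(R+q)p}n\Big)^{R+q}.$$

Put $\gamma=2\sqrt{\beta p/n}/\tau$. For $A_*$ large we have $2e\gamma\le1/2$. The $q$-th term of the series is at most
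$$a\,n^{m/2}\gamma^{N+q}\frac{(N+q)^{N+q}}{q!}\le a\,n^{m/2}N!\,(2e\gamma)^{N+q}.$$
Hence $|\rho(\mathcal T)|\le4a\,n^{m/2}(2eM\gamma)^N$. Summing with the coefficients from Step 2 gives
$$|\mathrm{Rem}(g)|\le4aN(48eM^2\gamma)^N\le a\big(A\sqrt{p/n}/\tau\big)^N\le a\lambda^N.\qquad∎$$

#### 4.1.3. Graphs and admissible series

View a multi-index $\Gamma$ as a multigraph on $\{1,\dots,p\}$, in which $\alpha=(b,k,l)$ is an edge $kl$ of colour $b$. It has $m$ edges and $v$ non-isolated vertices. A vertex is *odd* if it meets an odd number of edges of colour $0$. The graph is *even* if it has no odd vertex. Define
$$w_0(\Gamma)=\max\{m/3,\ v-1\},\qquad w(\Gamma)=\max\{m/3,\ v-1+\mathbf 1(\Gamma\text{ is even})\}.$$

A series $P$ is *admissible* if
$$|P[\Gamma]|\le A^mn^{-w(\Gamma)/2}\qquad\text{for all }\Gamma\text{ with }m\le M.$$
It is *weakly admissible* if this holds with $w_0$ in place of $w$. It is *rooted at $k$* if each of its non-constant monomials contains the vertex $k$.

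**Lemma 3.**

*(i) If $\Gamma_1$ and $\Gamma_2$ share a vertex, then $w(\Gamma_1+\Gamma_2)\le w(\Gamma_1)+w(\Gamma_2)$, and likewise for $w_0$.*

*(ii) The product of two admissible series rooted at $k$ is admissible and rooted at $k$. So is the exponential of such a series without constant term. The same holds for weak admissibility.*

*(iii) Let $P$ be a weakly admissible polynomial of degree at most $M$. Then $\|[P]_d\|_\tau\le\sqrt p\,\lambda^d$. If $P$ has no constant term, then $\|P\|_\tau\le C\sqrt p\,\lambda^3$. If in addition $P$ is admissible and contains only even graphs, then $\|P\|_\tau\le C\lambda^6$.*

*Proof.* (i) The quantities $m$ and $v-1$ are subadditive, which settles $w_0$. If at least two vertices are shared, $v-1$ has a slack of one, which pays for the indicator in $w$. Suppose exactly one vertex is shared and $\Gamma_1+\Gamma_2$ is even. Then each $\Gamma_s$ has at most one odd vertex. The number of odd vertices of a graph is even, so both graphs are even.

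(ii) A graph with $m\le M$ edges has at most $M^m$ ordered decompositions into non-empty graphs, and at most $2^m$ decompositions into two graphs. Apply (i).

(iii) For $m\ge1$, there are at most $p^v(8BM^2)^m$ graphs with given $m$ and $v$. Also $2\le v\le2m$ and $\Gamma!\le M^m$. Since $p\le n$,
$$p^vn^{-w_0}\le p\,(p/n)^{\max(m/3,\,1)},\qquad\text{and for even graphs}\qquad p^vn^{-w}\le(p/n)^{\max(m/3,\,2)}.$$
For $A_*$ large, $\|[P]_m\|_\tau$ is therefore at most $\sqrt p\,\lambda^{\max(m,3)}$ in the first case and $\lambda^{\max(m,6)}$ in the second. Sum over $m$, using $\lambda\le1/4$. ∎

#### 4.1.4. Changing one row

Assign to each row a *type* $\omega_k\in\{+,-,*\}$. Keep $U^1,\dots,U^B$ as in Section 2. Let $U^0_{ke}$ be $S_{ke}$, $-S_{ke}$ or $U^{B+1}_{ke}$, according to the type. By Assumptions 1 and 2, this family is local. Write $\mathcal K_\omega$ for its cumulant series, and put
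$$\ell_\omega(P)=\mathbb E_\omega\,P(\nabla)F(W).$$
Then $\delta(\Psi)$ is the absolute difference of the values of $\ell_\omega(1)$ at $\omega\equiv+$ and $\omega\equiv*$.

Suppose $\omega$ and $\omega'$ differ only at $k$. Join them by replacing row $k$, in all colours, with
$$\cos t\;U^b_{ke}+\sin t\;\hat U^b_{ke},\qquad0\le t\le\pi/2.$$
Here $\hat U$ is a row of type $\omega'_k$, built from an independent copy of the data and signs of row $k$. These families are also local. We use the notation $\mathcal K_t$ and $\ell_t$ for them.

**Lemma 4.** *The series $\mathcal K_{\omega'}-\mathcal K_\omega$ is admissible. The series $\mathcal K_{\pi/2}-\mathcal K_t$ is weakly admissible, uniformly in $t$. Both are rooted at $k$ and have no constant term.*

*Proof.* Only cumulants involving row $k$ can change, which gives the last assertion. Let $\Gamma$ have edges $\alpha_1,\dots,\alpha_m$, with colours $b_1,\dots,b_m$. Its coefficient in $\mathcal K$ is $c_n^m/\Gamma!$ times the sum, over $e_1,\dots,e_m$, of the joint cumulants
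$$\kappa(V_{e_1,\alpha_1},\dots,V_{e_m,\alpha_m})=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{\mathcal B\in\pi}\ \prod_{l=1}^p\ \mathbb E\prod_{s\in\mathcal B:\ l\in\alpha_s}U^{b_s}_{le_s}.\tag{5}$$
Here $\pi$ runs over the partitions of $\{1,\dots,m\}$, and $l\in\alpha_s$ means that $l$ is an endpoint of $\alpha_s$.

The cumulant (5) is at most $(16m)^m$ in absolute value. It vanishes if $\Gamma$ has a vertex of degree one, so we may assume $m\ge v\ge2$. By independence of the columns, it also vanishes unless the multigraph $H$ on $\{1,\dots,n\}$ with edges $e_1,\dots,e_m$ is connected.

A connected $H$ has $m+1$ vertices if it is a tree, and at most $m$ otherwise. At most $n^h(m+1)^{2m}$ sequences $(e_s)$ use at most $h\le m+1$ vertices. The total absolute contributions are therefore bounded by
$$(Cm)^{3m}n^{-(m-2)/2}\quad\text{for trees},\qquad(Cm)^{3m}n^{-m/2}\quad\text{for all other }H.\tag{6}$$

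Since $w\le m$, the second contribution obeys the admissibility bound. If $m\ge v+2$, then $m-2\ge w$, so the first does too. If $m=v+1$, then $m-2\ge w_0$, and $w_0=w$ unless $\Gamma$ is even. It remains to prove two claims about the case where $H$ is a tree:

- If $m=v$, then (5) does not depend on $t$.
- If $m=v+1$ and $\Gamma$ is even, then (5) does not depend on the type of row $k$.

We use two facts. First, $\mathbb E\prod_sS_{ke_s}=0$ if some $e_s$ is disjoint from all the others. Second, $\mathbb E\prod_{\{i,j\}}(\varepsilon_{i}+\varepsilon_{j})=1$ when the product runs over a forest in which every component has an even number of edges. Indeed, this expectation counts the orientations with all in-degrees even, and removing leaves one at a time shows that there is exactly one.

It follows that for distinct edges of a tree, and for all three types,
$$\mathbb E\,U^b_{ke_1}U^{b'}_{ke_2}=\mathbf 1(b=b')\,\mathbb E\,S_{ke_1}S_{ke_2},\qquad \mathbb E\prod_{s=1}^4U^0_{ke_s}=\mathbb E\prod_{s=1}^4S_{ke_s}.\tag{7}$$
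The first identity also holds along the path. If $m=v$, every degree is two, so the first claim follows.

For the second claim, note that reversing all the signs $\varepsilon^b_{l\cdot}$ preserves the joint law. Hence (5) vanishes unless every vertex has even degree in each colour $b\ge1$. As $\Gamma$ is even, one vertex then has degree four and all the others have degree two.

By (7), we need only consider the case where $k$ has degree four. A term of (5) that leaves one factor of row $k$ alone in its block is zero. So, by (7) again and after relabelling, the only relevant moment that can depend on the type is
$$\mathbb E\,U^0_{ke_1}U^0_{ke_2}U^b_{ke_3}U^b_{ke_4},\qquad b\ge1 .$$
For the types $\pm$, it equals $|e_3\cap e_4|\;\mathbb E\prod_{s=1}^4S_{ke_s}$. For the type $*$, it has the additional factor $|e_1\cap e_2|$. These values differ only if $e_1\cap e_2=\emptyset$ and $e_1,\dots,e_4$ form a connected subgraph of $H$. In that case, the path in $H$ between $e_1$ and $e_2$ uses $e_3$ or $e_4$.

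On the other hand, $\alpha_1$ and $\alpha_2$ lie on a cycle of colour $0$ in $\Gamma$, whose other vertices have degree two. At each of these vertices the two corresponding pairs $e_s$ must intersect, since otherwise (5) vanishes for every type. So $e_1$ and $e_2$ are also connected in $H$ without $e_3$ and $e_4$. This is impossible in a tree. ∎

**Lemma 5.** *Let $\omega$ and $\omega'$ differ only at $k$. Let $P$ be a weakly admissible polynomial of degree at most $M$, rooted at $k$. Then*
$$\big|\ell_{\omega'}(P)-\ell_\omega\big([Pe^{\mathcal K_{\omega'}-\mathcal K_\omega}]_{\le M}\big)\big|\le Cn^{-4}.$$

*Proof.* Put $P_t=[Pe^{\mathcal K_{\pi/2}-\mathcal K_t}]_{\le M}$. By Lemmas 3 and 4, $\|[P_t]_d\|_\tau\le\sqrt p\,\lambda^d$. With a dot denoting the derivative in $t$,
$$\frac d{dt}\ell_t(P_t)=-\ell_t\big([P_t\dot{\mathcal K}_t]_{\le M}\big)+\sum_{d=0}^M\sum_\alpha\mathbb E\big[\dot W_\alpha\,\partial_\alpha[P_t]_d(\nabla)F(W)\big].\tag{8}$$

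Each $\dot W_\alpha$ is a linear combination of functions of two columns that are bounded by one. It vanishes unless $k\in\alpha$. The absolute coefficients, summed over $\alpha$, total at most $CBp\sqrt n\le Cn^3$.

Apply Lemmas 1 and 2 to each term, with $N=M-d$. Since $\dot{\mathcal K}_t=\sum_\alpha\theta_\alpha\mathcal K^{\dot W_\alpha}$, the main terms add up to $\ell_t([P_t\dot{\mathcal K}_t]_{\le M})$. They cancel the first term of (8). What remains is at most
$$Cn^3\sum_{d=0}^M2^{d/2}\tau^{-1}\sqrt p\,\lambda^d\lambda^{M-d}\le Cn^5(\sqrt2\lambda)^M\le Cn^5e^{-M}\le Cn^{-4}.$$
Integrate over $t$. ∎

#### 4.1.5. Removal of the odd vertices

Choose the types independently, equal to $+$ with probability $s$ and to $*$ otherwise. Let $\omega^k$ be $\omega$ with its $k$-th type switched between these two values. Then
$$\frac d{ds}\mathbb E\,\ell_\omega(1)=\mathbb E\sum_k\pm\{\ell_{\omega^k}(1)-\ell_\omega(1)\},$$
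with the plus sign when $\omega_k=*$. It is enough to bound this sum for each fixed $\omega$.

By Lemma 5, the sum equals $\ell_\omega(Q_0)+O(n^{-3})$, where
$$Q_0=\sum_k\pm\big[e^{\mathcal K_{\omega^k}-\mathcal K_\omega}-1\big]_{\le M}.$$
A graph with $m$ edges occurs in at most $2m$ of the summands. So $Q_0$ is admissible, and it has no constant term. Lemmas 1 and 3(iii) give $|\ell_\omega(Q_0)|\le C\sqrt p\,\lambda^3$. This proves (b).

Now suppose $\Psi$ is sign-invariant. Let $\sigma_k$ reverse the signs of the coordinates of colour $0$ that contain $k$. Then $F\circ\sigma_k=F$. The law of $\sigma_kW$ under $\omega$ is the law of $W$ under the type vector $\sigma_k\omega$, obtained by exchanging $+$ and $-$ in row $k$ and leaving $*$ fixed.

Consequently, if $k$ is odd in every monomial of $P$, then $\ell_{\sigma_k\omega}(P)=-\ell_\omega(P)$. If such a $P$ is also admissible and of degree at most $M$, Lemma 5 yields
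$$\ell_\omega(P)=\tfrac12\{\ell_\omega(P)-\ell_{\sigma_k\omega}(P)\}=\ell_\omega\big([Pu_k]_{\le M}\big)+O(n^{-4}),\tag{9}$$
where
$$u_k=\tfrac12\big(1-e^{\mathcal K_{\sigma_k\omega}-\mathcal K_\omega}\big).$$
The series $u_k$ is admissible and rooted at $k$, and it has no constant term.

For a graph $\Gamma$ that is not even, let $k(\Gamma)$ be its smallest odd vertex. Define a linear map on polynomials by
$$\mathcal L\theta^\Gamma=\begin{cases}0,&\Gamma\text{ even},\\ [\theta^\Gamma u_{k(\Gamma)}]_{\le M},&\text{otherwise},\end{cases}$$
and put $Q_j=\mathcal L^jQ_0$. Each application of $\mathcal L$ raises the lowest degree, so $Q_M=0$.

The coefficient of $\Gamma$ in $\sum_jQ_j$ is a sum of products
$$Q_0[\Gamma_0]\,u_{k_1}[\Gamma_1]\cdots u_{k_j}[\Gamma_j],\qquad k_i=k(\Gamma_0+\dots+\Gamma_{i-1}).$$
Each ordered decomposition $\Gamma=\Gamma_0+\dots+\Gamma_j$ into non-empty graphs contributes at most one product, and there are at most $M^m$ decompositions. In a nonzero product, $\Gamma_i$ shares the vertex $k_i$ with the union of its predecessors. By Lemma 3(i), every $Q_j$ and the sum $\sum_jQ_j$ are therefore admissible, with one common constant $A$.

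Let $Q_j^{\rm ev}$ be the part of $Q_j$ supported on even graphs. Group the other monomials of $Q_j$ according to $k(\Gamma)$, and apply (9) to each of these at most $p$ groups. This gives
$$\ell_\omega(Q_j)=\ell_\omega(Q_j^{\rm ev})+\ell_\omega(Q_{j+1})+O(n^{-3}).$$
Sum over $j<M$ and use Lemmas 1 and 3(iii):
$$|\ell_\omega(Q_0)|\le\Big\|\sum_jQ_j^{\rm ev}\Big\|_\tau+Cn^{-2}\le C\lambda^6 .$$
This proves (a) and completes the proof of Theorem 1. ∎

### 4.2. Proof of Theorem 2

For a statistic $Q$, let $\chi_0=Q(Z^0)-Q(Z^1)$ and $\chi_2=Q(Z^2)-Q(Z^1)$. Then $\mathbb E\chi_2=0$. Put $\mu=|\mathbb E\chi_0|$, and let $\sigma^2$ bound both variances. If $d$ is the total variation distance between the two laws, a maximal coupling and the Cauchy–Schwarz inequality give $\mu\le\sqrt d\,(\mu+2\sigma)$. So it suffices to bound $\mu/\sigma$ below.

Entries of $Z^b$ with disjoint indices are independent. For distinct $k,l,l'$, a joint cumulant of $Z^b_{kl}$ and $Z^b_{kl'}$ vanishes if either variable occurs exactly once. By (6), a cumulant of fixed order $m\ge2$ is $O(n^{1-m/2})$. Hence
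$$\operatorname{Cov}\big((Z^b_{kl})^2,(Z^b_{kl'})^2\big)=O(n^{-1}),\qquad\operatorname{Cov}\big((Z^b_{kl})^3,(Z^b_{kl'})^3\big)=O(n^{-2}).$$

(a) Take $Q(z)=\sum_{k<l}z_{kl}^2$, which is sign-invariant. Then $\sigma^2=O(p^2+p^3/n)$. The multipliers double $\mathbb ES_{ke}^2=1$ and preserve the covariances of distinct comparisons. So
$$\mathbb E(Z^1_{kl})^2-\mathbb E(Z^0_{kl})^2=3c_n^2\binom n2=\frac6{n-1}.$$
Thus $\mu$ has order $p^2/n$, and $\mu/\sigma$ is bounded below when $p\ge cn$.

(b) Take $Q(z)=\sum_{k<l}z_{kl}^3$. Then $\sigma^2=O(p^2+p^3/n^2)$. The entries of a copy are symmetric. For binary data, $T_{kl}=2X_k^\top\mathbf PX_l/(n-1)$, where $X_k$ is the $k$-th row and $\mathbf P$ is the centring projection. The third central moment of an entry is $3/32$, and $\sum_{i,j}\mathbf P_{ij}^3=(n-1)(n-2)/n$. Therefore
$$\mathbb E(Z^0_{kl})^3=8\Big(\frac3{32}\Big)^2\frac{\sqrt n\,(n-2)}{(n-1)^2}.$$
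Thus $\mu$ has order $p^2/\sqrt n$, and $\mu/\sigma$ is bounded below when $p\ge c\sqrt n$. ∎

### 4.3. Proof of Proposition 1

We use Hoeffding's representation of a U-statistic [11]. The average over all pairs is the average, over all matchings $\mathcal M$ with $n'=\lfloor n/2\rfloor$ pairs, of the averages within $\mathcal M$.

**Lemma 6.** *Let the variables $U_{ke}$ be centred and bounded by $J$. Suppose that, for every matching $\mathcal M$, those with $e\in\mathcal M$ and $1\le k\le p$ are independent. Then for every $r\ge1$,*
$$\big(\mathbb E\|\mathbb T(U)\|_{\rm op}^r\big)^{1/r}\le C_rJ^2\big(\sqrt{p/n}+p/n\big).$$

*Proof.* By Minkowski's inequality, it suffices to treat one matching. For a unit vector $x$, the variables
$$\Big(\sum_kx_kU_{ke}\Big)^2-\sum_kx_k^2U_{ke}^2,\qquad e\in\mathcal M,$$
are independent and centred, with sub-exponential norm at most $CJ^2$. Apply Bernstein's inequality on a $1/4$-net of the sphere with at most $9^p$ points, and integrate the tail. ∎

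Conditionally on $X$, Lemma 6 applies to $U^b$ for $b\ge1$. Together with $\mathbb E\|G^b\|_{\rm op}\le C\sqrt p$, it gives $\mathbb E\|Z^b\|_{\rm op}\le C\sqrt p$. Put $\vartheta=\|\mathbb E\,\mathbb T(S)\|_{\rm op}$. By Markov's inequality, all the copies have norm below $\sqrt n\,\vartheta/2$ with probability at least $1-CB/K$.

Choose a unit vector $x$ with $|x^\top\mathbb E\,\mathbb T(S)\,x|=\vartheta$. Within a matching, the variables $(\sum_kx_kS_{ke})^2$ are independent and lie in $[0,p]$. Convexity of the variance gives
$$\operatorname{Var}(x^\top\mathbb Tx)\le\frac p{n'}\,\mathbb E\,x^\top\mathbb Tx\le\frac{p(1+\vartheta)}{n'}.$$
Similarly, $\operatorname{Var}(x^\top D(\mathbb T)x)\le1/n'$. Hence $\operatorname{Var}(x^\top Z^0x)\le Cp(1+\vartheta)$. By Chebyshev's inequality,
$$\mathbb P\big(\|Z^0\|_{\rm op}\le\sqrt n\,\vartheta/2\big)\le\frac{Cp(1+\vartheta)}{n\vartheta^2}\le\frac CK.\qquad∎$$

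### 4.4. Proof of Theorem 3

Here constants may depend on $f$, $J$ and $K$. We use a four-moment replacement argument in the spirit of [21], applied to whole rows.

Fix $r$. For $x\in\mathbb R^J$, let $\phi(x)$ be the probability that coordinate $0$ has rank at most $r$ in $x+\tau(N_b)_b$. Its derivatives of order at most three are bounded by $C\tau^{-3}$.

Fix $b_0\in\mathbb Z_2^\nu$, and replace $(\tilde U^b)_b$ by $(\tilde U^{b+b_0})_b$ one row at a time. We show that each replacement changes $\mathbb E\phi\big((\operatorname{Tr}f(\mathbb A^b))_b\big)$ by at most $C\tau^{-3}p^{-3/2}$. The probability that $L_0$ has rank at most $r$ is then within $C\tau^{-3}p^{-1/2}$ of the same probability for $L_{b_0}$. Averaging over $b_0$ proves the theorem.

*Matching of moments.* Row $k$ can be written as $\tilde U^b_k=\sum_c(-1)^{b\cdot c}Y_c$, where
$$Y_c=\big(J\,\mathbf 1(c_{ki}=c_{kj}=c)S_{ke}\big)_e .$$
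Given the labels, the vectors $Y_c$ are independent and centred. In a nonzero term of a second or fourth moment, every $c$ therefore occurs an even number of times. The replacement multiplies $Y_c$ by $(-1)^{b_0\cdot c}$. So it preserves all joint moments of orders two and four.

*Dependence on one row.* Let $\mathbb A$ be one of the matrices at any stage of the replacement. Let $\mathbb A_{(k)}$ be the minor obtained by deleting row and column $k$, and let $y$ be the $k$-th column without its diagonal entry. Then $y=\Xi u$, where $u$ is row $k$ of the array and $\Xi$ is $\sqrt{n/p}\binom n2^{-1}$ times the array of the other rows. Put
$$q(z)=y^\top(\mathbb A_{(k)}-z)^{-1}y.$$

Let $\tilde f$ be a smooth, compactly supported extension of $f$ to $\mathbb C$ for which $\bar\partial\tilde f$ vanishes to infinite order on $\mathbb R$. The Helffer–Sjöstrand formula [8, Chapter 8] states that $f(x)=\pi^{-1}\int\bar\partial\tilde f(z)(x-z)^{-1}d^2z$. Schur's formula gives
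$$\operatorname{Tr}(\mathbb A-z)^{-1}-\operatorname{Tr}(\mathbb A_{(k)}-z)^{-1}=-\partial_z\log(z+q(z)).$$
Integration by parts in each half-plane now yields
$$\operatorname{Tr}f(\mathbb A)=\operatorname{Tr}f(\mathbb A_{(k)})+\operatorname{Re}\int\chi(z)\log(z+q(z))\,d^2z,\qquad\chi=\pi^{-1}\partial\bar\partial\tilde f.\tag{10}$$

Let $\mathbb E_k$ denote the expectation over row $k$, and put $\eta=q-\mathbb E_kq$. In (10), replace $q$ by $\mathbb E_kq+s\eta$, do this for all $b$, and substitute into $\phi$. Call the result $h(s)$.

By the matching of moments, $\mathbb E_kh(0)$, $\mathbb E_kh'(0)$ and $\mathbb E_kh''(0)$ are unchanged by the replacement. For $0\le s\le1$, the imaginary part of $\mathbb E_kq+s\eta$ is zero or has the sign of $\operatorname{Im}z$. Hence $|z+\mathbb E_kq+s\eta|\ge|\operatorname{Im}z|$, and Hölder's inequality gives
$$|h'''(s)|\le C\tau^{-3}\sum_b\int|\chi(z)|\,|\operatorname{Im}z|^{-3}|\eta_b(z)|^3\,d^2z .$$
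Since $\chi$ vanishes to infinite order on $\mathbb R$, it remains to prove
$$\mathbb E|\eta(z)|^3\le C|\operatorname{Im}z|^{-3}p^{-3/2}.\tag{11}$$

*Concentration.* Resample $(X_{ki},c_{ki})$. This changes $q$ to $q^{(i)}$ and $u$ to $u+\delta_i$, where $\delta_i$ has bounded entries and is supported on the pairs containing $i$. Therefore
$$\sum_i|\langle x,\delta_i\rangle|^2\le Cn\|x\|^2\ \text{ for all }x,\qquad\|\Xi\delta_i\|^2\le C/n .$$
Also $\|y\|\le\|\mathbb A\|_{\rm op}$ and $\|\Xi\|^2_{\rm op}\le C(1+\|\mathbb A\|_{\rm op})/(np)$. Expanding the quadratic form gives
$$\sum_i|q^{(i)}-q|^2\le C|\operatorname{Im}z|^{-2}\big(n\|\Xi\|_{\rm op}^2\|y\|^2+n^{-1}\big)\le C|\operatorname{Im}z|^{-2}p^{-1}\big(1+\|\mathbb A\|_{\rm op}^3\big).$$

The moment form of the Efron–Stein inequality [4, Theorem 2], applied to the real and imaginary parts, gives
$$\mathbb E_k|q-\mathbb E_kq|^4\le C\,\mathbb E_k\Big(\sum_i|q^{(i)}-q|^2\Big)^2,$$
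where the right side also averages over the resampled variables. By Lemma 6, $\mathbb E\|\mathbb A\|_{\rm op}^6\le C$. This proves (11) and completes the proof of Theorem 3. ∎

## References

1. A. S. Bandeira, A. Lodhia, P. Rigollet, Marčenko–Pastur law for Kendall's tau, *Electron. Commun. Probab.* 22 (2017).
2. Z. Bao, Tracy–Widom limit for Kendall's tau, *Ann. Statist.* 47 (2019).
3. R. F. Barber, L. Janson, Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling, *Ann. Statist.* 50 (2022).
4. S. Boucheron, O. Bousquet, G. Lugosi, P. Massart, Moment inequalities for functions of independent random variables, *Ann. Probab.* 33 (2005).
5. S. Bubeck, S. Ganguly, Entropic CLT and phase transition in high-dimensional Wishart matrices, *Int. Math. Res. Not.* (2018).
6. A. Buja, D. Cook, H. Hofmann, M. Lawrence, E.-K. Lee, D. F. Swayne, H. Wickham, Statistical inference for exploratory data analysis and model diagnostics, *Phil. Trans. R. Soc. A* 367 (2009).
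7. X. Chen, Gaussian and bootstrap approximations for high-dimensional U-statistics and their applications, *Ann. Statist.* 46 (2018).
8. M. Dimassi, J. Sjöstrand, *Spectral Asymptotics in the Semi-Classical Limit*, Cambridge University Press, 1999.
9. H. Dette, A. Rohde, Computationally tractable nonparametric bootstrap of high-dimensional sample covariance matrices, arXiv:2406.16849.
10. N. Dörnemann, M. Fleermann, J. Heiny, Ties, tails and spectra: on rank-based dependency measures in high dimensions, arXiv:2508.14992.
11. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963).
12. D. Hong, Y. Sheng, E. Dobriban, Selecting the number of components in PCA via random signflips, arXiv:2012.02985.
13. S. Janson, Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs, *Ann. Probab.* 16 (1988).
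14. Z. Li, Q. Wang, R. Li, Central limit theorem for linear spectral statistics of large dimensional Kendall's rank correlation matrices and its applications, *Ann. Statist.* 49 (2021).
15. M. E. Lopes, A. Blandino, A. Aue, Bootstrapping spectral statistics in high dimensions, *Biometrika* 106 (2019).
16. P. J. McCarthy, Pseudo-replication: half samples, *Rev. Int. Statist. Inst.* 37 (1969).
17. A. Onatski, M. J. Moreira, M. Hallin, Asymptotic power of sphericity tests for high-dimensional data, *Ann. Statist.* 41 (2013).
18. A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra, Optimality and sub-optimality of PCA I: spiked random matrix models, *Ann. Statist.* 46 (2018).
19. Y. Rinott, V. Rotar, On Edgeworth expansions for dependency-neighborhoods chain structures and Stein's method, *Probab. Theory Related Fields* 126 (2003).
20. R. Shevade, M. Bhattacharjee, Limiting spectral distribution of moderately large Kendall's correlation matrix and its application, arXiv:2603.08353.
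21. T. Tao, V. Vu, Random covariance matrices: universality of local statistics of eigenvalues, *Ann. Probab.* 40 (2012).
22. A. N. Tikhomirov, On the convergence rate in the central limit theorem for weakly dependent random variables, *Theory Probab. Appl.* 25 (1980).
23. G. Zhang, D. Jiang, F. Yao, Universal bootstrap for spectral statistics: beyond Gaussian approximation, arXiv:2412.20019.
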